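# SHARP RESIDUAL RATES FOR A GENERAL ITERATIVE METHOD WITH VARYING PARAMETERS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit general iterative method for a variational inclusion and a fixed point problem for a $k$-strict pseudocontraction, assuming that they have a common solution. Liu's strong convergence theorem remains true with no condition on the differences of the step sizes $\lambda_n$ or of the relaxation parameters $\beta_n$, even at the endpoint $\beta_n=k$. These differences do, however, determine the worst-case speed of the method. Let $\lambda_n$ stay in a compact subinterval of its admissible range, let $k+\mu\le\beta_n\le\bar\beta<1$, and let consecutive parameters differ by at most $\delta_n$. If $\delta_n$ and the viscosity weights $\alpha_n$ decrease regularly, the squared residual of the $n$th iterate is at most a constant times
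$$\min\Big\{1,\ \alpha_n+\frac{\delta_n}{\sqrt{\alpha_n+\delta_n\sqrt\mu}}\Big\}.$$
In the Halpern case of the method this bound is attained up to a constant factor, uniformly in $\mu\ge0$, by linear operators and step sizes chosen for the given $n$.

**Keywords:** variational inclusion, strict pseudocontraction, strong convergence, rate of asymptotic regularity.

**Mathematics Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given $A:H\to H$ and a maximal monotone mapping $M:H\to2^H$, the variational inclusion problem asks for a point $u$ with
$$0\in Au+Mu.\tag{1.1}$$
We write $VI(H,A,M)$ for its solution set and $J_{M,\lambda}=(I+\lambda M)^{-1}$ for the resolvent. If $M$ is a subdifferential, (1.1) is a mixed variational inequality. If $M$ is the normal cone of a closed convex set, it is the classical one.

For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. For $k\in[0,1)$, a mapping $S:H\to H$ is a *$k$-strict pseudocontraction* if
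$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2\qquad(x,y\in H).$$
Its fixed point set is $F(S)$. We look for a point of $\Omega=F(S)\cap VI(H,A,M)$, which is assumed nonempty.

Let $f$ be a contraction with coefficient $\beta\in[0,1)$, let $B$ be a bounded linear operator with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and let $\gamma>0$ satisfy $\tau:=\bar\gamma-\gamma\beta>0$. Building on Halpern [8], Iiduka and Takahashi [9], and Marino and Xu [13], Liu [11] studied the scheme
$$\begin{cases}u_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n),\\ y_n=\beta_nu_n+(1-\beta_n)Su_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)y_n.\end{cases}\tag{1.2}$$
We call $B=I$, $\gamma f\equiv x_1$ the *Halpern case*; there $\tau=1$. Theorem 3.2 of [11] gives strong convergence to the unique $q\in\Omega$ with
$$\langle(B-\gamma f)q,p-q\rangle\ge0\qquad(p\in\Omega).\tag{1.3}$$
It assumes that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n\in[a,b]\subset(0,2\alpha)$, $k\le\beta_n\le\bar\beta<1$ and $\beta_n\to\bar\beta$, and that all three sequences have bounded variation. It gives no rate.

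When $\beta_n$ stays away from $k$, the bounded variation conditions can be removed by the technique of Maingé [12]; see also Aoyama and Kohsaka [1]. That technique gives no rate for the last iterate. It also does not cover $\beta_n=k$, where the map $u_n\mapsto y_n$ is merely nonexpansive.

Rates for related schemes are due to Sabach and Shtern [14] and Dumitru and Leuştean [6] for one mapping, and to Firmino and Leuştean [7] for resolvents of varying order. The work closest to ours is that of Leuştean and Pinto [10]. For an alternating scheme with two nonexpansive mappings, $\alpha_n=2/(n+2)$ and a constant relaxation parameter, they bound both residuals by $O(n^{-1/2})$. Varying parameters are handled in [3, 7, 10, 11] through inequalities of the form
$$\|x_{n+2}-x_{n+1}\|\le(1-\tau\alpha_{n+1})\|x_{n+1}-x_n\|+C(|\alpha_{n+1}-\alpha_n|+\delta_n),\tag{1.4}$$
where $\delta_n$ bounds the change of the other parameters. Consider the residual
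$$r(u)=\operatorname{dist}(0,Au+Mu)+\|u-Su\|.$$
For regularly decreasing sequences, (1.4) leads to $r(u_n)^2=O(\alpha_n+\delta_n/\alpha_n)$.

In this paper we first prove strong convergence of (1.2) with no condition on the differences of $\lambda_n$ and $\beta_n$ (Theorem 3.1). Our main result replaces $\alpha_n+\delta_n/\alpha_n$ by the bound in the abstract, under the conditions (P) and (R) of Section 3 (Theorem 3.2). We then show that this is the exact worst-case order in the Halpern case (Theorem 3.3).

## 2. Preliminaries

We use standard facts on monotone operators from [2]. Resolvents are firmly nonexpansive, and the graph of a maximal monotone mapping is weakly-strongly sequentially closed. Adding an everywhere defined Lipschitz monotone mapping preserves maximal monotonicity. A maximal monotone mapping that is strongly monotone has exactly one zero.

Put
$$G=B-\gamma f,\qquad U=kI+(1-k)S,\qquad R_\lambda=J_{M,\lambda}(I-\lambda A).$$
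The mapping $G$ is Lipschitz and $\tau$-strongly monotone. The mapping $S$ is a $k$-strict pseudocontraction if and only if $U$ is nonexpansive (see [5]), and $F(U)=F(S)$. For $0<\lambda\le2\alpha$, both $I-\lambda A$ and $R_\lambda$ are nonexpansive, and $F(R_\lambda)=VI(H,A,M)$.

**Lemma 2.1** ([15]). *Let $Y_n\ge0$ and $Y_{n+1}\le(1-t_n)Y_n+t_nb_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $Y_n\to0$.*

**Lemma 2.2** ([3, Lemma 3]). *For $\lambda,\lambda'>0$ and $x\in H$,*
$$\|R_\lambda x-R_{\lambda'}x\|\le|1-\lambda/\lambda'|\,\|x-R_{\lambda'}x\|.$$

**Lemma 2.3.** *Let $0<\lambda<2\alpha$, $s\in[0,1]$, $p\in\Omega$, $u=R_\lambda x$ and $y=(1-s)u+sUu$. Then $(A+M)u$ contains a vector of norm at most $\|x-u\|/\lambda$, and*
$$\|y-p\|^2\le\|x-p\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|x-u\|^2-s(1-s)\|u-Uu\|^2.$$

*Proof.* The vector $\lambda^{-1}((I-\lambda A)x-(I-\lambda A)u)$ proves the first claim. With $g=Ax-Ap$, firm nonexpansiveness gives
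$$\begin{aligned}\|u-p\|^2&\le\|x-p-\lambda g\|^2-\|x-u-\lambda g\|^2\\&\le\|x-p\|^2-\|x-u\|^2-2\lambda\alpha\|g\|^2+2\lambda\|g\|\|x-u\|\\&\le\|x-p\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|x-u\|^2.\end{aligned}$$
Finally, $\|y-p\|^2\le\|u-p\|^2-s(1-s)\|u-Uu\|^2$ because $\|Uu-p\|\le\|u-p\|$. □

The next lemma is a version of Browder's approximation theorem [4].

**Lemma 2.4.** *Problem (1.3) has a unique solution $q$. For $t>0$ there is a unique $z_t$ with $0\in(A+M+I-U+tG)z_t$, and $z_t\to q$ as $t\downarrow0$.*

*Proof.* The mapping $\mathcal T=A+M+I-U$ is maximal monotone, and $\Omega\subset\mathcal T^{-1}0$. If $0\in\mathcal Tz$ and $p\in\Omega$, monotonicity of $A+M$ gives
$$0\ge\langle z-Uz,z-p\rangle\ge\tfrac12\|z-Uz\|^2,$$
so $z\in\Omega$. Thus $\Omega=\mathcal T^{-1}0$ is closed and convex. Strong monotonicity of $G$ gives existence and uniqueness of $q$ and $z_t$.

Monotonicity of $\mathcal T$ gives $\langle Gz_t,z_t-q\rangle\le0$, whence
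$$\tau\|z_t-q\|^2\le\langle Gq,q-z_t\rangle.$$
So $\{z_t\}$ is bounded and $tGz_t\to0$. Its weak cluster points as $t\downarrow0$ therefore lie in $\Omega$. By (1.3), the right-hand side has upper limit at most $0$. □

We shall also need an explicit spiral.

**Lemma 2.5.** *Let $\zeta:[0,\infty)\to\mathbb C$ solve $\zeta'(x)=\mathrm i\zeta(x)+\frac12(1-\cos x)$ with $\zeta(0)=0$, and let $X$ be a positive integer multiple of $2\pi$. For $0\le x\le X$,*
$$|\zeta(x)|\le X,\qquad|\zeta(x)-\zeta(X)|\ge\min\{1,X(X-x)/10\}.$$

*Proof.* Variation of constants gives $|\zeta(x)|\le x$ and
$$\zeta(x)=\tfrac14(\sin x-x\cos x)+\mathrm i\big(\tfrac12(1-\cos x)-\tfrac x4\sin x\big).$$
In particular $\zeta(X)=-X/4$. Since $\operatorname{Re}\zeta'(x)=\frac x4\sin x$, the minimum of $\operatorname{Re}\zeta$ on $[0,X-\pi/2]$ is $\min\{-(X-2\pi)/4,-1/4\}$, which exceeds $\zeta(X)+1$. If $x=X-y$ with $0\le y\le\pi/2$, then $\operatorname{Im}\zeta(x)\ge\frac x4\sin y\ge Xy/10$. □

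## 3. Main Results

The mappings $A,M,S,B,f$ are as in Section 1, with $\Omega\ne\emptyset$. The sequences are generated by (1.2) with $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\lambda_n\in(0,2\alpha)$ and $\beta_n\in[k,1)$. Set
$$s_n=\frac{1-\beta_n}{1-k},\qquad T_n=((1-s_n)I+s_nU)R_{\lambda_n},\qquad\Gamma_n=\alpha_n\gamma f+(I-\alpha_nB)T_n,$$
so that $y_n=T_nx_n$ and $x_{n+1}=\Gamma_nx_n$. Also set
$$\rho_n=\|x_n-u_n\|,\qquad\sigma_n=\|u_n-Uu_n\|,\qquad D_n=\Big(1-\frac{\lambda_n}{2\alpha}\Big)\rho_n^2+s_n(1-s_n)\sigma_n^2.$$
For $p\in\Omega$, Lemma 2.3 gives
$$\|y_n-p\|^2\le\|x_n-p\|^2-D_n,\qquad r(u_n)\le\frac{\rho_n}{\lambda_n}+\frac{\sigma_n}{1-k}.\tag{3.1}$$

Since $\|I-tB\|^2\le1-2t\bar\gamma+t^2\|B\|^2$ for $t\ge0$, we have
$$\operatorname{Lip}(\Gamma_n)\le1-\tau\alpha_n+\tfrac12\|B\|^2\alpha_n^2.\tag{3.2}$$
Moreover $\Gamma_np=p-\alpha_nGp$. Hence $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,2\|Gp\|/\tau\}$ for large $n$. With $\Delta=\|x_1-p\|+\|Gp\|$, it follows that
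$$\|x_n-p\|\le C\Delta,\qquad\|By_n-\gamma f(x_n)\|\le C\Delta,\qquad\|x_{n+1}-y_n\|\le C\Delta\alpha_n,\tag{3.3}$$
where $C$ depends only on $\tau$, $\|B\|$ and $\{\alpha_n\}$. The value of $C$ may change from line to line.

**Theorem 3.1.** *Suppose that*

(i) $\sum\alpha_n=\infty$, $\ \alpha_n=o(\lambda_n^2(2\alpha-\lambda_n))$ *and* $\alpha_n=o(1-\beta_n)$;

(ii) *at least one of the following holds:* (a) $\sum|\alpha_{n+1}-\alpha_n|<\infty$; (b) $\alpha_{n+1}/\alpha_n\to1$; (c) $\alpha_n=o(\beta_n-k)$.

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to the solution $q$ of (1.3).*

*Proof.* Let $V_n=\|x_n-q\|^2$. Since $\|y_n-q\|\le\|x_n-q\|$,
$$\langle By_n-\gamma f(x_n),y_n-q\rangle\ge\bar\gamma\|y_n-q\|^2-\gamma\beta V_n+\langle Gq,y_n-q\rangle.$$
Expand the squared norm of $x_{n+1}-q=y_n-q-\alpha_n(By_n-\gamma f(x_n))$ and use (3.1) and (3.3). For large $n$ this gives
$$V_{n+1}\le(1-2\tau\alpha_n)V_n-\tfrac12D_n+2\alpha_n\langle Gq,q-y_n\rangle+C\alpha_n^2.\tag{3.4}$$

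Fix $\eta>0$. By Lemma 2.4 and the boundedness of $\{u_n\}$, there is $t>0$ such that $z=z_t$ satisfies $\langle Gq,q-u_n\rangle\le\eta+\langle Gz,z-u_n\rangle$ for all $n$. Constants below may depend on $t$. Write $-tGz=w+z-Uz$ with $w\in(A+M)z$. Monotonicity of $A+M$ and Lemma 2.3 give $\langle w,u_n-z\rangle\le C\rho_n/\lambda_n$. Therefore
$$\langle Gq,q-y_n\rangle\le\eta+C\frac{\rho_n}{\lambda_n}+\frac1t\langle z-Uz,u_n-z\rangle+\langle Gq,u_n-y_n\rangle.\tag{3.5}$$

Assume (a) or (b). We show that the last two terms telescope up to small errors. Nonexpansiveness of $U$ gives
$$2\langle z-Uz,u_n-z\rangle\le\|u_n-Uz\|^2-\|u_n-z\|^2\le\|u_n-Uz\|^2-\|Uu_n-Uz\|^2.$$
Here $\|u_n-x_n\|=\rho_n$ and $\|Uu_n-x_{n+1}\|\le(1-s_n)\sigma_n+C\alpha_n$. Define the bounded sequence
$$\phi_n=\frac1{2t}\|x_n-Uz\|^2+\langle Gq,x_n\rangle+C_0,$$
with $C_0$ so large that $\phi_n\ge0$. Then (3.5) and (3.3) yield
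$$\langle Gq,q-y_n\rangle\le\eta+\phi_n-\phi_{n+1}+C\Big(\frac{\rho_n}{\lambda_n}+(1-s_n)\sigma_n+\alpha_n\Big).$$
By Young's inequality and (i),
$$2C\alpha_n\Big(\frac{\rho_n}{\lambda_n}+(1-s_n)\sigma_n\Big)\le\frac{D_n}2+C'\alpha_n^2\Big(\frac1{\lambda_n^2(2\alpha-\lambda_n)}+\frac1{s_n}\Big)=\frac{D_n}2+o(\alpha_n).$$
Inserting these estimates in (3.4), we find that $Y_n=V_n+2\alpha_n\phi_n$ satisfies
$$Y_{n+1}\le(1-2\tau\alpha_n)Y_n+2\eta\alpha_n+o(\alpha_n)+C|\alpha_{n+1}-\alpha_n|.\tag{3.6}$$

Assume instead (c). Since $I-U$ is monotone, the last two terms of (3.5) are at most $C\sigma_n$. Also $\alpha_n=o(s_n(1-s_n))$. Young's inequality then gives (3.6) with $Y_n=V_n$ and without its last term.

In every case, Lemma 2.1 applied to $(Y_n-\eta/\tau)^+$ gives $\limsup V_n\le\eta/\tau$. As $\eta$ is arbitrary, $x_n\to q$. Finally $\|u_n-q\|\le\|x_n-q\|$. □

We turn to rates. Fix $0<a<b<2\alpha$ and $k\le\bar\beta<1$, and let $0\le\mu\le\bar\beta-k$. We use two conditions.

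**(P)** For all $n$: $\ \lambda_n\in[a,b]$, $\ \beta_n\in[k+\mu,\bar\beta]$ and $|\lambda_{n+1}-\lambda_n|+|\beta_{n+1}-\beta_n|\le\delta_n$.

**(R)** The sequences $\{\alpha_n\}\subset(0,1)$ and $\{\delta_n\}\subset[0,1]$ are nonincreasing, $\alpha_n\to0$, and for some $\vartheta\in(0,\tau)$ and all large $n$,
$$\alpha_{n+1}\ge(1-\vartheta\alpha_n)\alpha_n,\qquad\delta_{n+1}\ge(1-\vartheta\alpha_n)\delta_n.$$

For example, let $\delta_n=n^{-\nu}$ with $\nu\ge0$. Then (R) holds for $\alpha_n=(n+1)^{-t}$ with $0<t<1$, and for $\alpha_n=c_0/(n+c_0)$ with $c_0\tau>\max\{1,\nu\}$. Condition (R) implies
$$\alpha_n-\alpha_{n+1}\le C\alpha_n^2,\qquad\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le C,\qquad\frac1{\alpha_n}\le Cn.\tag{3.7}$$
Put
$$h_n=\alpha_n+\delta_n\sqrt\mu,\qquad\xi_n=\frac{\delta_n}{\sqrt{h_n}},\qquad\Phi_n=\min\{1,\alpha_n+\xi_n\}.$$

**Theorem 3.2.** *Assume (P) and (R). Then $x_n\to q$ and $u_n\to q$ strongly, and for every $p\in\Omega$ and $n\ge1$,*
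$$r(u_n)^2\le C\big(\|x_1-p\|+\|Gp\|\big)^2\,\Phi_n.\tag{3.8}$$
*The constant depends only on $\alpha,k,a,b,\bar\beta,\tau,\|B\|$, $\{\alpha_n\}$ and $\{\delta_n\}$; in particular it is independent of $\mu$. For each fixed choice of data and parameters, moreover, $r(u_n)^2=o(\Phi_n)$.*

*Proof.* Convergence follows from Theorem 3.1(b) and (3.7). If $\Delta=0$, then $x_n\equiv p$ and there is nothing more to prove. Otherwise we rescale so that $\Delta=1$. Let $V_n=\|x_n-p\|^2$. By (3.1), (3.3) and (P),
$$D_n\le V_n-V_{n+1}+C\alpha_n,\qquad\rho_n+\sqrt\mu\,\sigma_n\le C\sqrt{D_n}.\tag{3.9}$$

Consider the normalized displacement
$$Q_nx=\frac{x-\Gamma_nx}{s_n}=\frac{x-R_{\lambda_n}x}{s_n}+(I-U)R_{\lambda_n}x+\frac{\alpha_n}{s_n}\big(BT_nx-\gamma f(x)\big),\tag{3.10}$$
and let $d_n=\|Q_nx_n\|=\|x_n-x_{n+1}\|/s_n$. Since $s_n\ge1-\bar\beta$,
$$d_n\le C,\qquad|d_n-\sigma_n|\le C(\rho_n+\alpha_n).\tag{3.11}$$
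By (3.1), $D_n\le2\|x_n-p\|\|x_n-y_n\|\le C\|x_n-p\|(d_n+\alpha_n)$. Consequently
$$r(u_n)^2\le C\big(D_n+(d_n+\alpha_n)^2\big)\le C\big(\|x_n-p\|+d_n+\alpha_n\big)(d_n+\alpha_n).\tag{3.12}$$
We shall prove that $d_n\le C(\alpha_n+\xi_n)$.

By (3.2), $\|Q_nx_{n+1}\|\le(1-\tau\alpha_n)d_n+C\alpha_n^2$. We compare $Q_nx$ with $Q_{n+1}x$ at $x=x_{n+1}$. Lemma 2.2 gives $\|R_{\lambda_n}x-R_{\lambda_{n+1}}x\|\le\delta_n\rho_{n+1}/a$, and $|s_n^{-1}-s_{n+1}^{-1}|\le C\delta_n$. So each of the first two terms on the right of (3.10) changes by at most $C\delta_n\rho_{n+1}$. Since $\|T_nx-T_{n+1}x\|\le C\delta_n$, the third changes by at most $C\alpha_n(\alpha_n+\delta_n)$. Hence
$$d_{n+1}\le(1-\tau\alpha_n)d_n+C\delta_n\rho_{n+1}+C\alpha_n(\alpha_n+\delta_n).$$
Because of the division by $s_n$, no term $\delta_n\sigma_{n+1}$ appears. This is what keeps the constants independent of $\mu$.

By (3.9) and (3.11), $\sqrt\mu\,d_n\le C(\sqrt{D_n}+\alpha_n)$. With $t_n=\tau\alpha_n+\frac12\delta_n\sqrt\mu$, we obtain
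$$d_{n+1}\le(1-t_n)d_n+C\delta_n\big(\sqrt{D_n}+\sqrt{D_{n+1}}\big)+C\alpha_n(\alpha_n+\delta_n).$$
Let $Z_n=V_n+V_{n+1}$. As $\delta_n=\xi_n\sqrt{h_n}$, Young's inequality and (3.9) bound the middle term by
$$\xi_n(D_n+D_{n+1}+Ch_n)\le\xi_n(Z_n-Z_{n+1})+Ch_n\xi_n.$$

Choose $n_0$, depending only on the quantities listed in the theorem, such that for $n\ge n_0$ the inequalities in (R) hold and $\tau\alpha_n\le1/2$. For such $n$ we have $t_n\le1$ and
$$(1-\vartheta\alpha_n)\xi_n\le\xi_{n+1}\le(1+C\alpha_n)\xi_n.$$
Also $Z_n\le C$, $t_n\le Ch_n$ and $\delta_n\le\sqrt2\,\xi_n$. It follows that $Y_n=d_n+\xi_nZ_n$ and $\Lambda_n=\alpha_n+\xi_n$ satisfy
$$Y_{n+1}\le(1-t_n)Y_n+C_1h_n\Lambda_n,\qquad\Lambda_{n+1}\ge(1-\vartheta\alpha_n)\Lambda_n\qquad(n\ge n_0).$$

Now $t_n-\vartheta\alpha_n\ge c_1h_n$, where $c_1=\min\{\tau-\vartheta,1/2\}$. For $n\le n_0$ we have $Y_n\le C(1+\xi_n)\le C\Lambda_n/\alpha_{n_0}$. Take $C_2\ge\max\{C/\alpha_{n_0},C_1/c_1\}$. If $n\ge n_0$ and $Y_n\le C_2\Lambda_n$, then
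$$Y_{n+1}\le C_2(1-t_n+c_1h_n)\Lambda_n\le C_2\Lambda_{n+1}.$$
Thus $d_n\le C_2\Lambda_n$ for all $n$. Together with (3.11), this gives $d_n+\alpha_n\le C\Phi_n$, and (3.8) follows from (3.12). For $p=q$ the factor $\|x_n-p\|+d_n+\alpha_n$ in (3.12) tends to zero, which proves the last claim. □

**Theorem 3.3.** *Consider the Halpern case and assume (R). There is $c>0$ with the following property. For every $\mu\in[0,\bar\beta-k]$ and every $N\ge1$ there are a separable Hilbert space $H$, a linear maximal monotone operator $M$, a linear $k$-strict pseudocontraction $S$, a unit vector $x_1$, and parameters satisfying (P) with $\beta_n\equiv k+\mu$, such that (1.2) with $A=0$ gives*
$$r(u_N)^2\ge c\,\Phi_N.$$

In the main example the iterate first rests near $x_1$. Slow changes of $\lambda_n$ then carry it through a chain of quarter turns to a bump function on the plane. Finally, as in a cyclotron, an oscillation of $\lambda_n$ drives the bump along a spiral. It reaches a place where the residual is large just at time $N$.

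*Proof.* Let $s=1-\mu/(1-k)$, so that $1-\bar\beta\le s\le1$ and $1-s\le C\mu$. The constants $C$, and those in $O(\cdot)$, depend only on $a,b,k,\bar\beta$, $\{\alpha_n\}$ and one fixed bump function.

**Step 1. A reduction.** Take a Hilbert space $E$, a skew-adjoint operator $K$ on $E$, a nonexpansive linear operator $U_0$, unit vectors $x_1,\varphi\in E$, and $\eta>0$. Put $M_0=K+\eta\langle\cdot,\varphi\rangle\varphi$. On $H=E\oplus\mathbb R$ define
$$M(x,t)=\big(M_0x,\ t-\sqrt\eta\,\langle x,\varphi\rangle\big),\qquad U(x,t)=(U_0x,0),\qquad S=\frac{U-kI}{1-k}.$$
The operator $M$ is the sum of a skew-adjoint operator and a bounded monotone one, so it is maximal monotone. The operator $S$ is a $k$-strict pseudocontraction, and $0\in\Omega$. The last coordinate shows that
$$r(x,t)\ge|t-\sqrt\eta\,\langle x,\varphi\rangle|+|t|\ge\sqrt\eta\,|\langle x,\varphi\rangle|.$$

Start (1.2) at $(x_1,0)$. From now on $x_n,u_n$ denote the $E$-components of the iterates. They satisfy $u_n=J_nx_n$ and $x_{n+1}=\alpha_nx_1+(1-\alpha_n)T_nx_n$, where
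$$J_n=(I+\lambda_nM_0)^{-1},\qquad T_n=((1-s)I+sU_0)J_n.$$
In particular $\|x_n\|\le1$, and
$$\|u_N-\varphi\|\le\tfrac12\quad\Longrightarrow\quad r(u_N)^2\ge\eta/4,\tag{3.13}$$
where $r(u_N)$ still denotes the residual of the full iterate. Since $\{\alpha_n\}$ is nonincreasing, induction gives, for $t>0$ and $n_1\le N$,
$$\|T_nx_1-x_1\|\le t\alpha_N\ \text{ for all }n<n_1\quad\Longrightarrow\quad\|x_{n_1}-x_1\|\le t.\tag{3.14}$$

As a first example take $E=\mathbb R$, $K=0$, $U_0=I$, $x_1=\varphi=1$, $\lambda_n\equiv a$ and $\eta=\alpha_N/(4a)$. Then (3.14) gives $|x_N-1|\le1/4$, so $|u_N-1|\le1/2$ and
$$r(u_N)^2\ge\alpha_N/(16a).\tag{3.15}$$

**Step 2. Scales.** We use two small constants. The first is $\varepsilon$, the reciprocal of an integer. The second is $c_*\in(0,1)$, chosen small in terms of $\varepsilon$. The constants $C$ depend on neither.

By continuity, choose $\delta\in[0,\delta_N]$ such that, with $h=\alpha_N+\delta\sqrt\mu$,
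$$\xi:=\delta/\sqrt h=\min\{\xi_N,c_*\}.$$
Then $\Phi_N\le\alpha_N+\xi/c_*$. If $c_*\xi\le\alpha_N$, then (3.15) proves the theorem. Assume therefore that $\alpha_N<c_*\xi$. It suffices to make $r(u_N)^2$ at least a constant multiple of $\xi$. From $h\le\alpha_N+\xi\sqrt h$ we get
$$h\le2\alpha_N+\xi^2\le3c_*\xi\le3c_*^2.$$

Let $\ell_0=\min\{1,b-a\}$ and define
$$m=\lfloor\varepsilon^2/h\rfloor,\qquad X=2\pi\lceil m\delta/\ell_0\rceil,\qquad\omega=X/m,\qquad\ell=\delta/\omega,$$
$$\kappa=\varepsilon/\sqrt m,\qquad v=\kappa\ell,\qquad d=vX=\varepsilon\delta\sqrt m,\qquad\eta=\varepsilon d.$$
For small $c_*$ we have $m\ge\varepsilon^2/(2h)$. Hence
$$\varepsilon\xi/2\le\delta\sqrt m\le\varepsilon\xi\le c_*,\qquad\delta m^{3/2}\ge\varepsilon^3/(12c_*).$$
Also $\frac1{4\pi}\min\{\ell_0,m\delta\}\le\ell\le\min\{\ell_0,m\delta\}$. Therefore
$$\frac v\omega=\frac{\varepsilon\ell^2}{\delta\sqrt m}\ge\frac\varepsilon{16\pi^2}\min\Big\{\frac{\ell_0^2}{\delta\sqrt m},\ \delta m^{3/2}\Big\}\ge1$$
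once $c_*$ is small enough. We record that
$$\frac1m\le\omega\le v\le\kappa\le\varepsilon,\quad v\le d\le1,\quad m\kappa^2=\varepsilon^2,\quad m\alpha_N\le\varepsilon^2,\quad m\mu d^2\le\varepsilon,\quad\eta\ge\frac{\varepsilon^3\xi}2.\tag{3.16}$$

For an even integer $p\ge4$ put $m_j=2^{p-j}m/\varepsilon$ and $g_j=\pi/(2m_j)$, $1\le j\le p$. Take the least such $p$ with $\ell^2m_1^2\alpha_N\ge1/\varepsilon$. Then
$$m_1\le\max\big\{8m/\varepsilon,\ 4/(\ell\sqrt{\varepsilon\alpha_N})\big\}.$$
By (3.16), $1/\ell=\kappa/v\le\kappa m$, so $\sqrt{\alpha_N}/\ell\le\varepsilon^2$. Consequently
$$\alpha_Nm_1\le8\varepsilon,\qquad g_1^2/\ell^2\le C\varepsilon\alpha_N,\qquad g_p/\ell\le C\kappa.\tag{3.17}$$

Put $n_1=N-m-\sum_{j=1}^p(m+m_j)$. Then $N-n_1\le5m_1\le40\varepsilon/\alpha_N$. For small $\varepsilon$, (3.7) gives
$$n_1\ge N/2,\qquad\alpha_{n_1}\le2\alpha_N,\qquad\sum_{n=n_1}^{N-1}\alpha_n\le80\varepsilon.\tag{3.18}$$

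**Step 3. The operators.** Identify $\mathbb R^2$ with $\mathbb C$, and let $E=\mathbb R^p\oplus L^2(\mathbb R^2;\mathbb R)$. Fix a smooth radial function $\psi$ of norm one, supported in the disc of radius $1/2$, and set $\Psi(w)=\psi(\cdot-w)$. The map $\Psi:\mathbb R^2\to E$ has bounded first and second derivatives.

Let $e_0,\dots,e_{p-1}$ be the standard basis of $\mathbb R^p$, and let $e_p=\psi$. Let $\partial$ be differentiation along the real axis, extended by zero on $\mathbb R^p$. It is skew-adjoint on its natural domain. Define
$$W_jz=g_j\big(\langle z,e_j\rangle e_{j-1}-\langle z,e_{j-1}\rangle e_j\big),$$
$$P_0=\sum_{j\text{ even}}W_j,\qquad P_1=v\partial+\sum_{j\text{ odd}}W_j,\qquad P_\theta=(1-\theta)P_0+\theta P_1,$$
$$K=(P_1-P_0)/\ell,\qquad L=(P_0-aK)/s.$$
Both $K$ and $L$ are skew-adjoint, and $(a+\ell\theta)K+sL=P_\theta$.

Let $\mathcal R$ be the isometry that fixes $\mathbb R^p$ and rotates functions through the angle $\omega/s$. Since $\psi$ is radial,
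$$\mathcal R\Psi(w)=\Psi(e^{\mathrm i\omega/s}w),\qquad\|(\mathcal R-I)\partial\Psi(w)\|\le C\omega(1+|w|).\tag{3.19}$$
The second relation follows by differentiating the first in $w$. With $\zeta$ from Lemma 2.5, put
$$w_n=\frac v\omega\,\zeta\big(\omega(n-N+m)\big)\qquad(N-m\le n\le N).$$
We complete the data of Step 1 by taking
$$U_0=\mathcal R(I+L)^{-1},\qquad x_1=e_0,\qquad\varphi=\Psi(w_N).$$

Let $\lambda_n=a+\ell\theta_n$ with $\theta_n\in[0,1]$. For $z\in\mathbb R^p\oplus C_c^\infty$ put $z'=z-\lambda_nKz$. Then
$$(I+\lambda_nM_0)z'=z-\lambda_n^2K^2z+\lambda_n\eta\langle z',\varphi\rangle\varphi,$$
$$(I+L)(z'-Lz)=z'-\lambda_nLKz-L^2z.$$
Write $\mathcal E(z)=\|K^2z\|+\|LKz\|+\|L^2z\|$. Since resolvents are nonexpansive, $T_nz$ differs from $(1-s)z'+s\mathcal R(z'-Lz)$ by $O(\mathcal E(z)+\eta|\langle z',\varphi\rangle|)$. Rearranging gives
$$\begin{aligned}T_nz={}&(1-s)z+\mathcal R(sz-P_{\theta_n}z)+(1-s)\lambda_n(\mathcal R-I)Kz\\&+O\big(\mathcal E(z)+\eta|\langle z',\varphi\rangle|\big).\end{aligned}\tag{3.20}$$

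**Step 4. The step sizes and a comparison sequence.** We define $\theta_n$ together with unit vectors $z_n$.

For $n<n_1$, let $\theta_n=0$ and $z_n=e_0$. Split the indices $n_1\le n<N-m$ into consecutive blocks $j=1,\dots,p$ of lengths $m+m_j$.

- On the first $m$ indices of block $j$, let $z_n=e_{j-1}$. Let $\theta_n$ run through $1/m,2/m,\dots,1$ if $j$ is odd, and through $1-1/m,\dots,0$ if $j$ is even.
- On the remaining $m_j$ indices, keep $\theta_n$ at its last value. Let $z_n$ run through $\cos(tg_j)e_{j-1}+\sin(tg_j)e_j$ for $t=0,\dots,m_j-1$.

For $N-m\le n\le N$, let
$$\theta_n=\tfrac12\big(1-\cos(\omega(n-N+m))\big),\qquad z_n=\Psi(w_n).$$
Thus $z_{N-m}=e_p$, $z_N=\varphi$ and $\theta_N=0$. For $n>N$, let $\theta_n=0$.

Since $\ell\le b-a$, we have $\lambda_n\in[a,b]$. The increments of $\lambda_n$ vanish for $n\ge N$. For $n<N$ they are at most $\max\{\ell/m,\ell\omega\}\le\delta\le\delta_n$. Hence (P) holds.

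**Step 5. Errors along the quarter turns.** Put $\mathcal E_j=g_j^2/\ell^2$ for $j\le p-2$, and $\mathcal E_{p-1}=\mathcal E_p=\kappa^2$. Let $z$ be a unit vector in $\operatorname{span}\{e_{j-1},e_j\}$.

The operators $K,L$ are combinations of $P_0,P_1$ with coefficients $O(1/\ell)$. Each $W_i$ couples only the neighbours $e_{i-1},e_i$, and $g_{i+1}=2g_i$. Thus $\mathcal E(z)\le Cg_j^2/\ell^2$ if $j\le p-2$. Otherwise $\mathcal E(z)\le C(g_p+v)^2/\ell^2\le C\kappa^2$, by (3.17). In both cases $\mathcal E(z)\le C\mathcal E_j$.

The isometry $\mathcal R$ fixes $e_0,\dots,e_p$. The vectors $Kz$ and $P_{\theta_n}z$ lie in their span, apart from a multiple $O(\kappa)$ of $\partial\psi$ when $j=p$. By (3.19), $\mathcal R$ moves that multiple by $O(\kappa\omega)=O(\kappa^2)$. Finally, $|w_N|=vX/(4\omega)>1$, so $\langle z',\varphi\rangle=0$ by disjointness of supports. Hence (3.20) reduces to
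$$T_nz=z-P_{\theta_n}z+O(\mathcal E_j).\tag{3.21}$$

Since $P_0e_0=0$, (3.21), (3.17) and (3.14) give
$$\|x_{n_1}-z_{n_1}\|\le C\varepsilon.\tag{3.22}$$

On the first part of block $j$ we have $z_{n+1}=z_n$ and $\|P_{\theta_n}z_n\|\le2g_j$. On the second part, $P_{\theta_n}z_n=W_jz_n$ and $z_{n+1}=z_n-W_jz_n+O(g_j^2)$, where $g_j^2\le C\mathcal E_j$. Summing geometric series and using (3.17), we obtain
$$\sum_{n=n_1}^{N-m-1}\|T_nz_n-z_{n+1}\|\le C\sum_{j=1}^p(mg_j+m_j\mathcal E_j)\le C(mg_p+m_p\kappa^2)\le C\varepsilon.\tag{3.23}$$

**Step 6. Errors along the spiral.** Let $N-m\le n<N$. Lemma 2.5, the inequality $v\ge\omega$ and variation of constants give
$$\omega|w_n|\le d,\qquad|w_n-w_N|\ge\min\{1,d(N-n)/10\},\qquad w_{n+1}=e^{\mathrm i\omega}w_n+v\theta_n+O(v\omega).\tag{3.24}$$

Apply (3.20) to $z_n=\Psi(w_n)$. As in Step 5, $\mathcal E(z_n)\le C(g_p+v)^2/\ell^2\le C\kappa^2$. Since $Kz_n-\kappa\partial z_n\in\mathbb R^p$, (3.19) shows that
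$$\|(1-s)\lambda_n(\mathcal R-I)Kz_n\|\le C\mu\kappa d\le C(\kappa^2+\mu d^2).$$
Next, $P_{\theta_n}z_n=v\theta_n\partial z_n+O(g_p)$. Taylor's formula and (3.19) give
$$\mathcal R(sz_n-P_{\theta_n}z_n)=s\Psi(\tilde w)+O(v^2+g_p),\qquad\tilde w=e^{\mathrm i\omega/s}(w_n+v\theta_n/s).$$
Here $|\tilde w-w_n|\le Cd$. The error of linear interpolation of $\Psi$ is at most $Cs(1-s)|\tilde w-w_n|^2$, so
$$(1-s)\Psi(w_n)+s\Psi(\tilde w)=\Psi\big((1-s)w_n+s\tilde w\big)+O(\mu d^2).$$
In the same way, $1-s+se^{\mathrm i\omega/s}=e^{\mathrm i\omega}+O(\mu\omega^2)$. By (3.24) and $\omega\le d$, this gives
$$(1-s)w_n+s\tilde w=w_{n+1}+O(\mu d^2+v\omega).$$
Altogether,
$$\|T_nz_n-z_{n+1}\|\le C\big(\kappa^2+g_p+\mu d^2+\eta|\langle z_n',\varphi\rangle|\big).$$

The inner product is bounded by $C$, and it vanishes when $|w_n-w_N|\ge1$. By (3.24), it is nonzero for at most $10/d$ of these indices. Using (3.16) and $\eta=\varepsilon d$, we conclude that
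$$\sum_{n=N-m}^{N-1}\|T_nz_n-z_{n+1}\|\le C\varepsilon.\tag{3.25}$$

**Step 7. Conclusion.** Since $T_n$ is nonexpansive and $\|x_n\|\le1$,
$$\|x_{n+1}-z_{n+1}\|\le\|x_n-z_n\|+\|T_nz_n-z_{n+1}\|+2\alpha_n.$$
By (3.18), (3.22), (3.23) and (3.25), $\|x_N-\varphi\|\le C\varepsilon$. Also
$$\|J_N\varphi-\varphi\|\le b\|M_0\varphi\|\le C(\kappa+\eta)\le C\varepsilon.$$
Thus $\|u_N-\varphi\|\le C\varepsilon$. Fix $\varepsilon$ so small that (3.18) holds and this last bound is at most $1/2$. Then fix $c_*$ as in Step 2. By (3.13) and (3.16), $r(u_N)^2\ge\varepsilon^3\xi/8$, as required. □

**Corollary 3.4.** *Consider the Halpern case, assume (R), and fix $\mu$. Let $\mathcal W_n$ be the supremum of $r(u_n)$ over all Hilbert spaces, all $A,M,S,x_1$ as above with $\operatorname{dist}(x_1,\Omega)\le1$, and all parameters satisfying (P). Then*
$$c\,\Phi_n\le\mathcal W_n^2\le C\,\Phi_n\qquad(n\ge1),$$
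*with $c,C>0$ independent of $n$ and $\mu$. In particular:*

(1) *$\mathcal W_n=O(\sqrt{\alpha_n})$ if and only if $\delta_n=O(\alpha_n^{3/2})$.*

(2) *For $\mu>0$, $\mathcal W_n\to0$ if and only if $\delta_n\to0$. For $\mu=0$, $\mathcal W_n\to0$ if and only if $\delta_n=o(\sqrt{\alpha_n})$.*

(3) *If $\alpha_n=c_0/(n+c_0)$ and $\delta_n=n^{-\nu}$ with $c_0>\max\{1,\nu\}$, then $\mathcal W_n$ has the following exact order.*

| | $0\le\nu\le\frac12$ | $\frac12\le\nu\le1$ | $1\le\nu\le\frac32$ | $\nu\ge\frac32$ |
|---|---|---|---|---|
| $\mu>0$ | $n^{-\nu/4}$ | $n^{-\nu/4}$ | $n^{-(2\nu-1)/4}$ | $n^{-1/2}$ |
| $\mu=0$ | $1$ | $n^{-(2\nu-1)/4}$ | $n^{-(2\nu-1)/4}$ | $n^{-1/2}$ |

*Proof.* The two-sided bound combines Theorems 3.2 and 3.3. For (1), use $\xi_n\le\delta_n/\sqrt{\alpha_n}$ in one direction. In the other, use $\delta_n=\xi_n\sqrt{h_n}$ and $h_n\le2\alpha_n+\xi_n^2$. For (2), note that $\delta_n/\sqrt2\le\xi_n\le\mu^{-1/4}\sqrt{\delta_n}$ if $\mu>0$, while $\xi_n=\delta_n/\sqrt{\alpha_n}$ if $\mu=0$. Part (3) follows by substitution. □

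**Remark 3.5.** The results compare with earlier work as follows.

(1) Theorem 3.1(a) contains [11, Theorem 3.2]. It removes the bounded variation of $\{\lambda_n\}$ and $\{\beta_n\}$ and the convergence of $\{\beta_n\}$, while still allowing $\beta_n=k$. Case (c) is included for completeness. With parameters bounded away from the endpoints it is essentially known [1, 12], and conditions like (i) for vanishing resolvent parameters are studied in [16].

(2) For the sequences of Corollary 3.4(3), the estimate (1.4) gives the rate $n^{-1/2}$ only when $\nu\ge2$, and gives no decay when $\nu\le1$. The true threshold for $n^{-1/2}$ is $\nu=3/2$. A polynomial rate holds for every $\nu>0$ if $\mu>0$, and for every $\nu>1/2$ if $\mu=0$. These ranges include parameters of unbounded variation.

**Remark 3.6.** The examples in Theorem 3.3 depend on $N$, as they must by the last assertion of Theorem 3.2. The lower bound concerns the scheme (1.2) over the whole class (P), and particular parameter sequences may do better. We do not claim that the conditions of Theorem 3.1 are necessary.
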